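# Nonlinear reconciliation: The sharp noise threshold for error reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a forecast onto a linear constraint set never increases its error. For nonlinear constraints, the error reduction theorems of Nespoli et al. (2025) cover only some forecasts on special manifolds. We determine how far such guarantees can be extended under isotropic Gaussian errors of standard deviation $\sigma$. Consider $n$ series with $m=o(n)$ constraints that define a manifold of reach at least $\tau$. As $m\to\infty$, there is a sharp threshold at
$$\sigma_*=3.54\ldots\cdot\frac{\tau\sqrt m}{n}.$$
Below it, orthogonal projection reduces the error with probability tending to one on every such manifold, whatever the sign of its curvature. Above it, we construct a dimpled sphere on which *every* reconciliation operator increases the error with probability tending to one, even if it knows the law of the outcome. This manifold can be defined by convex constraints. We also find the minimax change in mean squared error to first order, and show that orthogonal projection attains it. For a fixed number of constraints, we compute the limiting worst-case probability that projection reduces the error.

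## 1 Introduction

Reconciliation replaces a base forecast $\hat z\in\mathbb R^n$ by a point of a manifold $M$ that is known to contain the outcome $z$. If $M$ is curved, this can make the forecast worse. The damage could come from a poor choice of operator, or it could be an unavoidable cost of coherence. This paper finds the noise level at which damage begins, and shows that in the worst case a different operator cannot postpone it.

### 1.1 Linear reconciliation

For a linear subspace, Panagiotelis et al. (2021) proved that orthogonal projection never increases the root mean squared error (RMSE) of a forecast vector. With $m$ independent constraints and errors $\mathcal N(0,\sigma^2I_n)$, the expected squared error falls by $m\sigma^2$ at every noise level.

### 1.2 Non-linear reconciliation

Nespoli et al. (2025) give pointwise sufficient conditions for error reduction on convex hypersurfaces (their Theorem 1) and on intersections of them (their Theorem 2). Their Section 3.3 uses isotropic Gaussian errors to show by simulation that these conditions miss many beneficial cases. For general manifolds they estimate the probability of a reduction from a predictive distribution.

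Girolimetto et al. (2025) obtain a similar convexity condition, and a ball around the reconciled point in which improvement is guaranteed. Biswas et al. (2026) reconcile distributions, and observe that gains shrink when more series share a single constraint. Hu and Kang (2026) expand the displacement of a predictive mean caused by curvature. Second-order effects of curvature on estimation in fixed dimension go back to Efron (1975).

These works do not bound the probability of improvement uniformly over manifolds with curvature of both signs. Nor do they give a lower bound on the error that holds for all operators.

### 1.3 Contributions

Write $\lambda=\sigma n/\tau$, and let $\gamma=0.2823\ldots$ be the algebraic constant defined in (4).

1. Theorem 1 is a non-asymptotic guarantee for orthogonal projection on every manifold of reach at least $\tau$.
2. Theorem 2, the main result, is a matching lower bound for all operators. Together they identify the minimax change in mean squared error as $\sigma^2(\gamma^2\lambda^2-m)$ to first order, and give the threshold $\sigma_*$.
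3. Theorem 3 gives the limiting worst-case probability of RMSE reduction by projection for fixed $m$, including hypersurfaces.
4. Theorem 4 shows that the threshold keeps the order $\tau\sqrt m/n$ when $m$ is proportional to $n$.

The construction combines two known tools. One is a random spherical code just above channel capacity (Shannon, 1959), whose noisy output resembles that of a continuous input (Wyner, 1975). The other is regularization by convex envelopes (Lasry and Lions, 1986; Azagra, Le Gruyer and Mudarra, 2018). We prove the versions that we need.

## 2 Nonlinear reconciliation problem

We use the error model of Section 3.3 of Nespoli et al. (2025):
$$\hat z=z+\varepsilon,\qquad z\in M,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).$$
When $z$ is random, it is independent of $\varepsilon$. A *reconciliation operator* is any measurable, possibly randomized, map $\mathscr S:\mathbb R^n\to M$. It may depend on $M$, on $\sigma$ and on the law of $z$. Its effect is
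$$\Delta_{\mathscr S}=|\mathscr S(\hat z)-z|^2-|\hat z-z|^2,$$
so the RMSE is reduced exactly when $\Delta_{\mathscr S}<0$. We write $\mathscr P$ for orthogonal projection, meaning any measurable choice of a nearest point of $M$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $C,c$ are positive universal constants. All proofs rescale to $\sigma=1$.

**Reach.** The reach of $M$ is the supremum of the distances within which every point has a unique nearest point on $M$. Let $\mathcal M(n,m,\tau)$ be the class of smooth submanifolds of $\mathbb R^n$ that are closed, have no boundary, and have dimension $d=n-m\ge1$ and reach at least $\tau$. By Federer (1959, Theorem 4.18), the reach is at least $\tau$ if and only if
$$\operatorname{dist}(p'-p,\,T_pM)\le\frac{|p'-p|^2}{2\tau}\qquad\text{for all }p,p'\in M.\tag{1}$$
Appendix A.1 derives two standard consequences. Every geodesic $\Gamma$ satisfies
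$$|\Gamma''|\le|\Gamma'|^2/\tau.\tag{2}$$
If $\nu$ is normal at $p$ and $t$ is tangent at $p'$, then
$$|\nu\cdot t|\le3|\nu|\,|t|\,|p-p'|/\tau.\tag{3}$$

**The constant.** Let $a_*=0.4323\ldots$ be the root of $2a^3-5a+2$ in $(0,\frac12)$, and put $q(a)=\int_0^1|s-a|\,ds=a^2-a+\frac12$. Define $\gamma>0$ by
$$\gamma^2=\left(\tfrac12-a_*^2\right)^2-(1-2a_*)^2=\frac{q(a_*)^2}{1-a_*^2}=0.0797\ldots\tag{4}$$
The two expressions agree because the cubic equation says $1-2a_*=a_*(\frac12-a_*^2)$, and $q(a)=(\frac12-a^2)-a(1-2a)$.

## 3 Error reduction theorems

### 3.1 Manifolds of given reach

Split the error as $\varepsilon=u+e$, with $u$ tangent and $e$ normal to $M$ at $z$. Let $\Gamma$ be the geodesic with $\Gamma(0)=z$ and $\Gamma'(0)=u$. Define
$$A=\int_0^1s\,\Gamma''(s)\,ds,\qquad B=\int_0^1\Gamma''(s)\,ds,$$
$$w=\frac{|u|^2}{\tau},\qquad \kappa=\frac{|\varepsilon|}{\tau},\qquad\Lambda=|e|+\frac w2.$$
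The vectors $A$ and $B$ depend on $u$ but not on $e$.

**Lemma 1 (Effect of a projection).** *For every $M\in\mathcal M(n,m,\tau)$, $z\in M$ and $\varepsilon\in\mathbb R^n$,*
$$\Big|\Delta_{\mathscr P}-\big(|A|^2-|e-B|^2\big)\Big|\le104\,\kappa\Lambda^2 .$$

The proof is in Appendix A.2. By (2), $|\Gamma''|\le w$. Hence $|B|\le w$ and
$$|A|\le|A-aB|+a|B|\le q(a)w+a|B|\qquad(0\le a\le1).\tag{5}$$
In the scalar case, this is the compatibility condition for $C^{1,1}$ functions of Wells (1973). Taking $a=a_*$ and maximizing $(q(a_*)w+a_*x)^2-x^2$ over $x$ gives $|A|^2-|B|^2\le\gamma^2w^2$. Therefore
$$\Delta_{\mathscr P}\le\gamma^2w^2-|e|^2+2e\cdot B+104\,\kappa\Lambda^2.\tag{6}$$
The extremal profile is S-shaped. Its curvature is maximal throughout and changes sign at $s=a_*$.

**Theorem 1 (Error reduction under a reach bound).** *Let $M\in\mathcal M(n,m,\tau)$, $z\in M$ and $\lambda=\sigma n/\tau$.*

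**I – Expected error.**
$$\mathbb E\Delta_{\mathscr P}\le\sigma^2\Big[\gamma^2\lambda^2-m+C\frac{\lambda}{\sqrt n}(\lambda^2+m)\Big].$$

**II – Probability of reduction.** *For each $\xi\in(0,1)$ there is $c_\xi>0$, depending only on $\xi$, such that the following holds. If $\gamma^2\lambda^2\le(1-\xi)m$ and $\lambda\le c_\xi\sqrt n$, then*
$$\mathbb P(\Delta_{\mathscr P}<0)\ge1-4\exp(-c_\xi m).$$

*Proof.* **I.** Take expectations in (6). We have $\mathbb Ew^2=d(d+2)/\tau^2\le\lambda^2$ and $\mathbb E|e|^2=m$. By independence, $\mathbb E\,e\cdot B=0$. Finally,
$$\mathbb E\kappa\Lambda^2\le(\mathbb E\kappa^2)^{1/2}(\mathbb E\Lambda^4)^{1/2}\le C(\lambda/\sqrt n)(\lambda^2+m).$$

**II.** Consider the event
$$|\varepsilon|^2\le(1+\tfrac\xi8)n,\qquad(1-\tfrac\xi8)m\le|e|^2\le2m,\qquad2e\cdot B\le\tfrac\xi8m.$$
The first condition gives $\gamma^2w^2\le(1+\frac\xi8)^2\gamma^2\lambda^2\le(1-\frac\xi2)m$. Given $u$, the variable $e\cdot B$ is centered Gaussian with variance at most $w^2$. Gaussian and chi-square tail bounds show that the event has probability at least $1-4\exp(-c\xi^2m)$.

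On this event $\Lambda^2\le Cm$ and $\kappa\le2c_\xi$. So (6) gives $\Delta_{\mathscr P}\le-\xi m/4+Cc_\xi m$, which is negative for small $c_\xi$. ∎

### 3.2 Dimpled spheres

A single S-shaped region can defeat projection at one outcome, but another operator could simply correct for that region. To defeat all operators, we place the possible outcomes at the bottoms of many dimples in a sphere. The dimples will be too numerous for the forecast to identify the right one. They will also be sparse enough for the conditional mean of the outcome to lie beneath the undimpled surface.

The first lemma places the outcomes. For a finite set $\mathcal Z$ on the sphere of radius $R$ in $\mathbb R^{k+1}$, let $z$ be uniform on $\mathcal Z$. Put $X=z+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_{k+1})$, and write
$$\omega=\frac{X}{|X|},\qquad\mu=\mathbb E[z\mid X],\qquad Q=\operatorname{Cov}(z\mid X),\qquad\zeta=\frac{\varepsilon\cdot z}{R}\sim\mathcal N(0,1).$$

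**Lemma 2 (Outcomes that cannot be decoded).** *Let $k\to\infty$ and $R/\sqrt k\to\infty$, and put $\beta=k/R$. There are sets $\mathcal Z$ and numbers $r_0\le\sqrt k$, with $r_0/\sqrt k\to1$, such that:*

- *(a) With probability tending to one, $\operatorname{dist}(R\omega,\mathcal Z)\ge r_0$ and $\operatorname{dist}(z,\mathcal Z\setminus\{z\})\ge r_0$.*
- *(b) $\mathbb E|\mu-\mu_0|^2=o(1+\beta^2)$, where $\mu_0=(R-\beta/2)\omega$.*
- *(c) $\mathbb E\|Q\|\le C+o(\beta^2)$.*
- *(d) $|X|=R+\zeta+\beta/2+o(\beta)$ and $z\cdot\omega=R-\beta/2+o(\beta)$, with the errors measured in $L^2$.*

The second lemma builds the surface. Its dimple depth is what matches the constant in Theorem 1.

**Lemma 3 (Dimples of given reach).** *Let $0<a<\frac12$ and $0<\rho<T$, and put*
$$R=\frac{T}{1-2a},\qquad h=\frac{a(1-a)\rho^2}{T},\qquad R_1=\sqrt{R^2+2Rh}.$$
*Let $\mathcal Z$ be a nonempty finite subset of the sphere of radius $R$ in $\mathbb R^{k+1}$. There is a smooth function $F$ with $\|\nabla^2F\|\le1/T$ whose zero set $M_0$ has these properties:*

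- *$M_0$ is a regular level set, is diffeomorphic to $S^k$, and has reach at least $T-\rho$.*
- *$\mathcal Z\subset M_0\subset\{R\le|y|\le R_1\}$.*
- *In the region $\{\operatorname{dist}(y,\mathcal Z)\ge\rho+2\}$, $M_0$ coincides with the sphere of radius $R_1$.*

Appendices A.3 and A.4 prove these two lemmas. The next one turns them into a statement about all operators.

**Lemma 4 (A bound for all operators).** *Let $z$ be bounded, with conditional mean $\mu$ and conditional covariance $Q$ given $\hat z$. Let $\mathscr S$ take values in a closed set $M'$, and put*
$$D=\operatorname{dist}(\mu,M')^2-|\hat z-\mu|^2.$$
*Then $\mathbb E\Delta_{\mathscr S}\ge\mathbb ED$. Moreover, let $b,\xi>0$ and $L\le b^2$. On the event $\{D\ge L+\xi b^2,\ |\hat z-\mu|^2\le2b^2\}$,*
$$\mathbb P(\Delta_{\mathscr S}\le L\mid\hat z)\le\Big(\frac8\xi+\frac{40}{\xi^2}\Big)\frac{\|Q\|}{b^2}.$$

*Proof.* Condition on $\hat z$ and on any randomization, and write $S=\mathscr S(\hat z)$. Then
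$$\Delta_{\mathscr S}=|S-\mu|^2-|\hat z-\mu|^2-2(S-\hat z)\cdot(z-\mu).$$
The last term has conditional mean zero, which gives the first claim. Its conditional variance is at most $4\|Q\|\,|S-\hat z|^2$.

On the stated event, $x:=|S-\mu|^2-|\hat z-\mu|^2-L\ge\xi b^2$. Also $|S-\hat z|^2\le2|S-\mu|^2+4b^2\le2x+10b^2$. Chebyshev's inequality bounds the probability by $4\|Q\|(2x+10b^2)/x^2$, which gives the second claim. ∎

**Theorem 2 (No operator does better).** *Let $n\to\infty$ with $1\le m=o(n)$ and $0<\lambda=o(\sqrt n)$. For large $n$ there are a manifold $M\in\mathcal M(n,m,\tau)$, diffeomorphic to $S^{n-m}$, and a law for $z$ on $M$, with the following properties.*

**I – Expected error.**
$$\inf_{\mathscr S}\mathbb E\Delta_{\mathscr S}\ge\sigma^2\big[\gamma^2\lambda^2-m-o(\lambda^2+m)\big].$$

**II – Probability.** *If $\lambda^2+m\to\infty$, then for every $\xi>0$,*
$$\sup_{\mathscr S}\mathbb P\Big(\Delta_{\mathscr S}\le\sigma^2\big[\gamma^2\lambda^2-m-\xi(\lambda^2+m)\big]\Big)\to0.$$

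**III – Convex constraints.** *If $m\ge2$, then $M$ can be chosen as $\{f_1=\dots=f_m=0\}$, where the $f_i$ are smooth convex functions whose gradients are independent on $M$.*

*Proof.* **Construction.** Fix $a\in(0,\frac12)$. Put $T=\tau+\sqrt d$ and $R=T/(1-2a)$. Since $\tau=n/\lambda$, we have $T/\tau\to1$ and $R/\sqrt d\to\infty$. Take $\mathcal Z$ from Lemma 2 with $k=d$, and set
$$\ell=d^{1/4}(1+\lambda)^{1/2},\qquad\rho=r_0-2-\ell.$$
Then $\ell=o(\sqrt d)$ and $\ell/(1+\lambda)\to\infty$. Lemma 3 gives $M_0\subset\mathbb R^{d+1}$ with reach at least $T-\rho>\tau$, and
$$\beta=(1-2a+o(1))\lambda,\qquad R_1-R=(a(1-a)+o(1))\lambda.\tag{7}$$

Let $M=M_0\times\{0\}\subset\mathbb R^{d+1}\times\mathbb R^{m-1}$, which satisfies (1). Let $z$ be uniform on $\mathcal Z\times\{0\}$. Then $\hat z=(X,e')$, where $e'$ is an independent standard Gaussian vector. The conditional mean of $z$ is $(\mu,0)$, which we also denote by $\mu$.

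On the event in Lemma 2(a), $M_0$ coincides with the sphere of radius $R_1$ inside the ball of radius $\ell$ around $R\omega$. For large $n$ we have $R_1-R<\ell/4$, and hence
$$|t-R|\le\ell/4\quad\Longrightarrow\quad R_1\omega\text{ is the nearest point of }M_0\text{ to }t\omega.\tag{8}$$
Indeed, $R_1\omega$ is within $\ell/2$ of $t\omega$, while points outside the ball are at distance at least $3\ell/4$.

By (7) and (8), with probability tending to one,
$$\operatorname{dist}(\mu_0,M_0)=R_1-R+\beta/2=\big(\tfrac12-a^2+o(1)\big)\lambda.\tag{9}$$
By Lemma 2(d), with error measured in $L^2$,
$$X-\mu_0=\big(\zeta+(1-2a)\lambda+o(\lambda)\big)\omega.\tag{10}$$
By Lemma 2(b), replacing $\mu_0$ by $\mu$ changes $\operatorname{dist}(\mu_0,M_0)$ and $X-\mu_0$ by $o(1+\lambda)$ in $L^2$.

Now take $a=a_*$. We apply Lemma 4 to the whole cylinder $M'=M_0\times\mathbb R^{m-1}$, which contains $M$.

**I.** Equations (9) and (10) give
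$$\mathbb E\operatorname{dist}(\mu,M')^2\ge(\tfrac12-a_*^2)^2\lambda^2-o(1+\lambda^2),$$
$$\mathbb E|\hat z-\mu|^2=(1-2a_*)^2\lambda^2+m+o(1+\lambda^2).$$
Subtract, and use (4) and Lemma 4.

**II.** Put $b^2=\lambda^2+m\to\infty$. The variables $\zeta^2$, $\zeta\lambda$ and $|e'|^2-m$ are all $o_{\mathbb P}(b^2)$. Thus
$$|\hat z-\mu|^2=(1-2a_*)^2\lambda^2+m+o_{\mathbb P}(b^2),\qquad D\ge\gamma^2\lambda^2-m-o_{\mathbb P}(b^2).$$
Lemma 2(c) gives $\mathbb E\|Q\|/b^2\to0$. Apply Lemma 4 with $L=\gamma^2\lambda^2-m-\xi b^2$ and with $\xi/2$ in place of $\xi$. Neither its event nor its bound depends on $\mathscr S$, so the convergence is uniform in $\mathscr S$.

**III.** Use coordinates $(y,x)\in\mathbb R^{d+1}\times\mathbb R^{m-1}$. For $\alpha>0$, define
$$f_1=\alpha(|y|^2-R^2)-x_1,\qquad f_2=f_1+\alpha TF(y),\qquad f_j=x_{j-1}\quad(3\le j\le m).$$
These functions are convex because $\|\nabla^2F\|\le1/T$. Their gradients are independent wherever $\nabla F\ne0$. Their common zero set $M_\alpha$ is a graph over $M_0$, contains $\mathcal Z\times\{0\}$, and lies in $M'$. So I and II hold for $M_\alpha$, and only its reach needs checking.

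For $y,y'\in M_0$, let $v$ be the projection of $y'-y$ onto $T_yM_0$. The vector $(v,2\alpha y\cdot v,0)$ is tangent to $M_\alpha$ at the point above $y$. It differs from the chord between the points above $y$ and $y'$ by
$$\big(y'-y-v,\ \ \alpha|y'-y|^2+2\alpha y\cdot(y'-y-v),\ \ 0\big).$$
This difference has length at most
$$\Big(\frac{1+2\alpha R_1}{2(T-\rho)}+\alpha\Big)|y'-y|^2.$$
Since $T-\rho>\tau$, condition (1) holds for small $\alpha$. ∎

### 3.3 The threshold

**Corollary 1 (Orthogonal projection is minimax to first order).** *Let $n\to\infty$, $m=o(n)$ and $\lambda=o(\sqrt n)$. With $M$ ranging over $\mathcal M(n,m,\tau)$, both*
$$\sup_M\ \inf_{\mathscr S}\ \sup_{z\in M}\mathbb E\Delta_{\mathscr S}\qquad\text{and}\qquad\sup_M\ \sup_{z\in M}\mathbb E\Delta_{\mathscr P}$$
*equal $\sigma^2[\gamma^2\lambda^2-m+o(\lambda^2+m)]$.*

*Proof.* The first quantity is at most the second. Theorem 2(I) bounds the first from below, and Theorem 1(I) bounds the second from above. ∎

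Relative to the linear gain $m\sigma^2$, the worst-case cost of curvature is therefore $\gamma^2\sigma^4n^2/\tau^2$. This includes the case $m=1$.

**Corollary 2 (Sharp threshold).** *Let $m\to\infty$ with $m=o(n)$. Put $\sigma_*=\tau\sqrt m/(\gamma n)$ and fix $\xi\in(0,1)$.*

- *If $\sigma\le(1-\xi)\sigma_*$, then $\mathbb P(\Delta_{\mathscr P}<0)\to1$, uniformly over $M\in\mathcal M(n,m,\tau)$ and $z\in M$.*
- *If $\sigma\ge(1+\xi)\sigma_*$, there are $M\in\mathcal M(n,m,\tau)$, defined by convex constraints, and a law for $z$ on $M$, such that $\sup_{\mathscr S}\mathbb P(\Delta_{\mathscr S}\le0)\to0$.*

*Proof.* The first claim follows from Theorem 1(II), since $\lambda=O(\sqrt m)=o(\sqrt n)$. For the second, increasing $\tau$ only shrinks the class, so we may assume $\gamma\lambda=(1+\xi)\sqrt m$. Apply Theorem 2(II–III) with a tolerance small enough to make the bracket positive. ∎

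At the threshold, the length of the error is about $3.54\,\tau\sqrt{m/n}$, a vanishing fraction of the reach. Reconciliation can thus fail while the forecast is well inside the region where projection is unique and smooth.

### 3.4 Probability of RMSE reduction for few constraints

For fixed $m$, the transition is gradual. Let $G\sim\mathcal N(0,I_m)$, let $\mathbf e_1$ be a unit vector, and put $H(x,y)=\mathbb P(|G-y\mathbf e_1|\le x)$.

**Theorem 3 (Worst-case probability of reduction).** *Fix $m\ge1$ and $\lambda>0$. As $n\to\infty$,*
$$\inf_{M\in\mathcal M(n,m,\tau)}\ \inf_{z\in M}\mathbb P(\Delta_{\mathscr P}<0)\ \longrightarrow\ 1-\max_{0\le a\le1/2}H\Big((\tfrac12-a^2)\lambda,\ (1-2a)\lambda\Big).$$

*Proof.* **Guarantee.** The laws of $w$ and $\kappa\Lambda^2$ do not depend on $M$ or $z$. In probability, $w\to\lambda$, $\kappa\to0$ and $\kappa\Lambda^2\to0$. Let $B_N$ be the component of $B$ normal to $M$ at $z$. Then $|e-B|\ge|e-B_N|$, and $|B-B_N|\le3\kappa w$ by (3).

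Define $a=a(u)\in[0,\frac12]$ by $|B|=(1-2a)w$. Then (5) gives $|A|\le(\frac12-a^2)w$. By Lemma 1 and the independence of $e$ and $u$, for every $\xi>0$,
$$\mathbb P(\Delta_{\mathscr P}\ge0)\le\mathbb E\,H\Big(\sqrt{(\tfrac12-a^2)^2w^2+\xi},\ |B_N|\Big)+o(1).$$
The function $H$ is bounded, and uniformly continuous on bounded sets. Letting $n\to\infty$ and then $\xi\to0$ bounds the right side by the stated maximum, uniformly in $M$ and $z$.

**Sharpness.** Fix $a\in(0,\frac12)$, and use $M=M_0\times\{0\}$ from the proof of Theorem 2 with this value of $a$. By (8) and Lemma 2(d), $\mathscr P(\hat z)=(R_1\omega,0)$ with probability tending to one. On that event, with $t=z\cdot\omega$,
$$\Delta_{\mathscr P}=(R_1-t)^2-(|X|-t)^2-|e'|^2.$$
By (7) and Lemma 2(d), this converges in law to
$$(\tfrac12-a^2)^2\lambda^2-(\zeta+(1-2a)\lambda)^2-|e'|^2.$$
So $\mathbb P(\Delta_{\mathscr P}\ge0)\to H((\frac12-a^2)\lambda,(1-2a)\lambda)$. Some point of $\mathcal Z$ has at least this average failure probability. The endpoint values of $a$ follow by continuity. ∎

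Table 1 evaluates the limit for hypersurfaces.

| $\lambda=\sigma n/\tau$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Worst-case probability of reduction | 0.82 | 0.70 | 0.52 | 0.27 | 0.04 |

*Table 1: The limit in Theorem 3 for $m=1$, rounded to two decimals.*

### 3.5 Many constraints

Theorem 1(II) applies for every $m$ when $\sigma\le c\tau\sqrt m/n$. When $m$ is proportional to $n$, the next result matches this up to a constant factor.

**Theorem 4 (Arbitrary codimension).** *Let $n\to\infty$, $1\le m<n$ and $\sigma\ge5\tau/\sqrt n$. There are $M\in\mathcal M(n,m,\tau)$, a finite union of round spheres, and a law for $z$ on $M$, such that*
$$\sup_{\mathscr S}\mathbb P(\Delta_{\mathscr S}\le\sigma^2n/3)\to0.$$

*Proof.* Apply Lemma 2 with $k=n-1$ and $R=n$, so that $\beta<1$. Let $\mathcal Z'$ be the set of points of $\mathcal Z$ at distance at least $r_0$ from all the others. Put $M=\mathcal Z'+S_0$, where $S_0$ is a round $d$-sphere of radius $\tau\le\sqrt n/5$ through the origin. For large $n$, distinct components are at distance at least $r_0-2\tau\ge2\tau$, so (1) holds.

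First let $z$ be uniform on $\mathcal Z$. Lemma 2 gives $|\hat z-\mu|=O_{\mathbb P}(1)$, $\mathbb E\|Q\|=O(1)$ and
$$\operatorname{dist}(\mu,M)\ge r_0-2\tau-O_{\mathbb P}(1)\ge\big(\tfrac35-o_{\mathbb P}(1)\big)\sqrt n.$$
Apply Lemma 4 with $M'=M$, $b^2=n$, $L=n/3$ and $\xi=1/50$. Finally, condition on $z\in\mathcal Z'$, an event whose probability tends to one. ∎

## 4 Note on sufficient conditions and selective reconciliation

On a single convex hypersurface, the forecast falls on the favorable side with probability at least $1/2$, because it crosses the supporting hyperplane at $z$ with that probability. Theorem 2(III) shows that no such floor exists for two convex constraints. For example, take $m=2$ and $\lambda\to\infty$ with $\lambda=o(\sqrt n)$. The manifold then meets the hypotheses of Theorem 2 of Nespoli et al. (2025). Yet any valid sufficient condition for error reduction, for any operator, holds with probability tending to zero.

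Those authors also propose reconciling only when the estimated probability of reduction exceeds a fixed level $\theta>0$. On the examples above the threshold in Corollary 2, the true conditional probability $\mathbb P(\Delta_{\mathscr S}<0\mid\hat z)$ has mean tending to zero. A rule using this exact probability therefore reconciles with probability tending to zero. A better predictive distribution or better calibration cannot make reductions more frequent.

## 5 Conclusions

With $m=o(n)$ constraints and isotropic Gaussian errors, the quantity $\sigma n/(\tau\sqrt m)$ decides whether reconciliation can be guaranteed to help. Its critical value is $1/\gamma=3.54\ldots$. Orthogonal projection achieves this value without knowing $\sigma$ or the law of the outcome, and no operator improves on it over the class.

The lower bounds are asymptotic and worst-case. The examples depend on $\sigma$ and have at least exponentially many dimples, so particular manifolds may tolerate much more noise.

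### 5.1 Future research directions

We have not determined the sharp constant when $m$ is proportional to $n$. Theorem 3 concerns projection only, and another operator might have a higher worst-case probability of reduction at fixed $m$ and $\lambda$.

## References

- Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274. arXiv:1706.02235.
- Biswas, A., Zambon, L., Nespoli, L. and Corani, G. (2026). Nonlinear probabilistic forecast reconciliation. arXiv:2604.26668.
- Boissonnat, J.-D., Lieutier, A. and Wintraecken, M. (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3.
- Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3.
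- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Girolimetto, D., Panagiotelis, A., Di Fonzo, T. and Li, H. (2025). Forecast reconciliation with non-linear constraints. arXiv:2510.21249.
- Hu, S. and Kang, Y. (2026). Coherence is not enough: Aggregation constraints across predictive distributions, forecasts and decisions. arXiv:2609.15167.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
- Nespoli, L., Biswas, A., Rocchetta, R. and Medici, V. (2025). Nonlinear reconciliation: Error reduction theorems. arXiv:2507.22500.
- Panagiotelis, A., Athanasopoulos, G., Gamakumara, P. and Hyndman, R. J. (2021). Forecast reconciliation: A geometric view with new insights on bias correction. *Int. J. Forecast.* 37.
- Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.* 38.
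- Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## A Appendix

### A.1 Proof of (2) and (3)

Since $M$ is closed, its geodesics are defined for all times. Their acceleration is normal to $M$. Applying (1) to $\Gamma(s_0)$ and $\Gamma(s)$, and letting $s\to s_0$, gives (2).

For (3), take $\nu$ and $t$ of unit length, and let $s=|p-p'|>0$. Let $\Gamma$ be the geodesic starting at $p'$ with velocity $t$. By (2), $|\Gamma(s)-\Gamma(-s)-2st|\le s^2/\tau$. Since $|\Gamma(\pm s)-p|\le2s$, (1) gives $|\nu\cdot(\Gamma(\pm s)-p)|\le2s^2/\tau$. Hence $2s|\nu\cdot t|\le5s^2/\tau$, which implies (3). Boissonnat et al. (2019) give sharp bounds of this kind. ∎

### A.2 Proof of Lemma 1

From $|\Gamma''|\le w$ we get $|A|\le w/2$, $|A-B|\le w/2$ and $|B|\le w$. Write $\tilde z=\mathscr P(\hat z)$.

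**Case $\kappa>1/2$.** Here $\Lambda\ge|e|+|u|^2/(4|\varepsilon|)\ge|\varepsilon|/4$. Since $|\tilde z-z|\le2|\varepsilon|$, we have $|\Delta_{\mathscr P}|\le3|\varepsilon|^2\le48\Lambda^2$. Also $\big||A|^2-|e-B|^2\big|\le4\Lambda^2$. The sum is at most $52\Lambda^2\le104\kappa\Lambda^2$.

**Case $\kappa\le1/2$.** Put
$$p=\Gamma(1),\qquad y=\hat z-p,\qquad v=\tilde z-p,\qquad\delta=\hat z-\tilde z=y-v.$$
Taylor's formula gives $p-z=u+B-A=\Gamma'(1)-A$, so $y=e+A-B$. The vector $\delta$ is normal at $\tilde z$, and
$$|\delta|\le|y|\le\Lambda\le|\varepsilon|.$$
The last inequality holds because $w/2=(|\varepsilon|-|e|)(|\varepsilon|+|e|)/(2\tau)\le|\varepsilon|-|e|$.

We first bound $v$. Write $y=e-\int_0^1(1-s)\Gamma''(s)\,ds$. Each of the vectors $e$ and $\Gamma''(s)$ is normal at a point within $|u|$ of $p$. By (3), the component of $y$ in $T_pM$ has length at most $3\kappa\Lambda$. Using (1) at both $p$ and $\tilde z$,
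$$|v|^2=y\cdot v-\delta\cdot v\le3\kappa\Lambda|v|+\frac{(|y|+|\delta|)|v|^2}{2\tau}\le3\kappa\Lambda|v|+\kappa|v|^2.$$
Thus $|v|\le6\kappa\Lambda$.

Next, $\Delta_{\mathscr P}=-|\delta|^2-2\delta\cdot(\tilde z-z)$ and $\tilde z-z=v+\Gamma'(1)-A$. Substituting $\delta=y-v$ gives
$$\Delta_{\mathscr P}=\big(2y\cdot A-|y|^2\big)-2v\cdot A+|v|^2-2\delta\cdot\Gamma'(1).$$
The bracket equals $|A|^2-|e-B|^2$. The remaining terms satisfy
$$2|v\cdot A|\le12\kappa\Lambda^2,\qquad|v|^2\le18\kappa\Lambda^2,\qquad2|\delta\cdot\Gamma'(1)|\le\frac{6|\delta||u||v|}{\tau}\le18\kappa\Lambda^2,$$
where the last bound uses (3). Their sum is at most $48\kappa\Lambda^2$. ∎

### A.3 Proof of Lemma 2

**The random set.** For $r<R$, let $\operatorname{cap}(r)$ be the normalized measure of the part of a hemisphere that lies within distance $r$ of its axis. It is proportional to $\int_0^rs^{k-1}(1-s^2/R^2)^{-1/2}ds$, so $\operatorname{cap}(r)/r^k$ is increasing. Put
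$$\eta=k^{-1/4}+2\sqrt k/R,\qquad(r_0,r_1,r_2)=(1-3\eta,\,1-2\eta,\,1-\eta)\sqrt k.$$
Then $\eta\to0$, and for large $k$,
$$\frac{\operatorname{cap}(r_0)}{\operatorname{cap}(r_1)},\ \frac{\operatorname{cap}(r_1)}{\operatorname{cap}(r_2)}\ \le\ (1-\eta)^k\le\exp(-k^{3/4}).\tag{11}$$

Draw $N=\lceil1/\operatorname{cap}(r_1)\rceil$ independent uniform points $Z_i$ on the sphere, and let $z=Z_J$ for a uniform index $J$. Until the final step, expectations include the randomness of these points. Write $Z_i=t_i\omega+V_i$ with $V_i\perp\omega$, and put $u=\varepsilon-\zeta z/R$. Then $|V_J|=R|u|/|X|$ and $|V_J|\le|\varepsilon|$.

The event
$$\mathcal E=\big\{|\varepsilon|\le2\sqrt k,\ \ |u|\ge(1-k^{-1/4})\sqrt k\big\}$$
fails with probability at most $\exp(-c\sqrt k)$ for large $k$. On $\mathcal E$ we have $t_J>0$ and $|V_J|\ge r_2$.

**Property (a).** On $\mathcal E$, $|R\omega-z|\ge|V_J|>r_0$. Given $(J,z,X)$, the other points are independent and uniform. The probability that one of them is within $r_0$ of $R\omega$ or of $z$ is at most $2(N-1)\operatorname{cap}(r_0)$. This tends to zero by (11).

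**Property (d).** We have
$$0\le R-t_J=\frac{|V_J|^2}{R+t_J}=\frac{|R\omega-z|^2}{2R}\le\frac{2|\varepsilon|^2}{R},$$
$$0\le|X|-R-\zeta=\frac{|u|^2}{|X|+R+\zeta}\le\frac{|\varepsilon|^2}{2R}.$$
After division by $\beta$, both quantities tend to $\frac12$ in probability. Both are then dominated by $2|\varepsilon|^2/k$, whose fourth moment is bounded, so the convergence holds in $L^2$. By rotational invariance, their laws are the same for every fixed set $\mathcal Z$.

**The conditional weights are small.** Given $X$ and all the $Z_i$, the index $J$ has probabilities $p_i\propto\exp(|X|t_i)$. Thus $p_J\le1/(1+K)$, where $K$ counts the indices $i\ne J$ with $t_i\ge t_J$.

Given $(J,z,X)$ in $\mathcal E$, the count $K$ is binomial with $N-1$ trials and success probability at least $\operatorname{cap}(r_2)$. The conditional mean of $1/(1+K)$ is therefore at most $1/(N\operatorname{cap}(r_2))$. By (11), $\mathbb Ep_J\le2\exp(-c\sqrt k)$. For $j=2,4$, Cauchy–Schwarz gives
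$$\mathbb E\sum_ip_i^2|V_i|^j=\mathbb E\,p_J|V_J|^j\le(\mathbb Ep_J)^{1/2}(\mathbb E|\varepsilon|^{2j})^{1/2}\to0.\tag{12}$$

**Properties (b) and (c).** For fixed $X$, the joint density of $(J,Z_1,\dots,Z_N,X)$ depends on the points only through $t_J$. So, given $X$ and all the $t_i$, the directions $V_i/|V_i|$ are independent and uniform in $\omega^\perp$, while the $p_i$ and $|V_i|$ are fixed.

Let $\Pi$ be the orthogonal projector onto $\omega^\perp$. Cross terms vanish, and (12) yields
$$\mathbb E\Big|\sum_ip_iV_i\Big|^2\to0,\qquad\mathbb E\Big\|\sum_ip_i\Big(V_iV_i^\top-\frac{|V_i|^2}{k}\Pi\Big)\Big\|_{\rm Frob}^2\to0.$$
With $t_0=R-\beta/2$, we also have
$$\mathbb E\sum_ip_i|V_i|^2=\mathbb E|V_J|^2\le k+1,\qquad\mathbb E\sum_ip_i(t_i-t_0)^2=\mathbb E(t_J-t_0)^2=o(\beta^2).$$
The averaged forms of (b) and (c) now follow from
$$\mu-\mu_0=\sum_ip_i(t_i-t_0)\,\omega+\sum_ip_iV_i,$$
$$\|Q\|\le2\sum_ip_i(t_i-t_0)^2+2\Big\|\sum_ip_iV_iV_i^\top\Big\|.$$

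**Fixing the set.** Condition on $(Z_1,\dots,Z_N)$, and consider three quantities: the failure probability in (a), and the expectations in (b) and (c). By Markov's inequality, each exceeds four times its average with probability at most $1/4$. Some realization with distinct points satisfies all three bounds, and we take it as $\mathcal Z$. ∎

### A.4 Proof of Lemma 3

Let $E$ be the set of points within distance $1$ of $\mathcal Z$, and define
$$\psi(y)=\min\Big\{h,\ \frac{1-a}{T}\operatorname{dist}(y,E)^2\Big\},\qquad\Psi(y)=\psi(y)+\frac aT|y|^2.$$
Let $\Psi_c$ be the largest convex function below $\Psi$, and put $g_0=\Psi_c-a|y|^2/T$. Then $0\le g_0\le\psi\le h$.

**Second differences.** The following property of convex envelopes is Theorem 2.3 of Azagra et al. (2018); we include a short proof. The function $\Psi-|y|^2/T$ is an infimum of concave functions, and so is concave. Hence, for fixed $v$, the convex function
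$$y\mapsto\tfrac12\big(\Psi_c(y+v)+\Psi_c(y-v)\big)-|v|^2/T$$
lies below $\Psi$, and therefore below $\Psi_c$. Thus
$$0\le\Psi_c(y+v)+\Psi_c(y-v)-2\Psi_c(y)\le2|v|^2/T.\tag{13}$$

**Full height away from $E$.** Suppose $\operatorname{dist}(y,E)\ge\rho$. For any $y'$, put $s=|y'-y|$ and $s'=\operatorname{dist}(y',E)$. Then
$$as^2+(1-a)s'^2\ge a(1-a)(s+s')^2\ge a(1-a)\rho^2=Th.$$
It follows that $h-a|y'-y|^2/T\le\psi(y')$ for all $y'$. Adding $a|y'|^2/T$ makes the left side an affine function of $y'$ below $\Psi$, and so below $\Psi_c$. Evaluating at $y'=y$ gives $g_0(y)=h$.

**Smoothing.** Let $g$ be the convolution of $g_0$ with a smooth probability density supported in the unit ball. Then $0\le g\le h$. Moreover, $g=0$ on $\mathcal Z$, and $g=h$ wherever $\operatorname{dist}(y,\mathcal Z)\ge\rho+2$. By (13),
$$-\frac{2a}{T}I\preceq\nabla^2g\preceq\frac{2(1-a)}{T}I.$$
A nonnegative function whose Hessian is at most $LI$ satisfies $|\nabla g|^2\le2Lg$. Hence $|\nabla g|^2\le4(1-a)h/T\le\rho^2/T^2$.

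**The surface.** Define
$$F(y)=\frac{|y|^2-R^2}{2R}-g(y).$$
Since $1/R=(1-2a)/T$, we have $\|\nabla^2F\|\le1/T$. The zero set $M_0$ contains $\mathcal Z$ and lies in $\{R\le|y|\le R_1\}$. It agrees with the sphere of radius $R_1$ wherever $g=h$.

For $|y|\ge R$, the radial derivative of $F$ is at least $1-\rho/T>0$. Each ray from the origin therefore meets $M_0$ exactly once, transversally. So $M_0$ is a regular level set diffeomorphic to $S^k$.

Finally, for $p,p'\in M_0$, Taylor's formula gives $|\nabla F(p)\cdot(p'-p)|\le|p'-p|^2/(2T)$. Dividing by $|\nabla F(p)|\ge1-\rho/T$ gives (1) with $T-\rho$ in place of $\tau$. ∎
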